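# The leading mode of the spectral concentration problem for convex masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the best concentrated function in the generalized spectral concentration problem is unique, and whether it has the symmetries of the masks. In dimension one, we prove that the largest eigenvalue is simple for every pair of log-concave masks, although the kernel need not be positive. In any dimension, a common reflection symmetry passes to the leading eigenfunctions if both masks decrease away from the mirror. In contrast, for even concave masks in the plane, and for centrally symmetric convex bodies in dimension $d\ge3$, any finite number of top eigenvalues can be prescribed up to an increasing affine map, with arbitrary multiplicities and parities. For $d\ge 3$ we also construct a centrally symmetric convex body on which the best concentrated function with spectrum in a cube is odd. For the first eigenvalue of the continuous problem, the no-crossing assumption behind the varying masks algorithm thus holds for log-concave masks on the line, and fails for some convex bodies in every dimension $d\ge3$.

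## 1. Introduction

The concentration problem of Slepian, Pollak and Landau [15, 16] asks for the band-limited function that has the largest share of its energy in a given set. Faou and Le Hénaff [7] consider it for an arbitrary space mask $m_S$ and Fourier mask $\widehat{m_F}$. For nonnegative masks, this is the eigenvalue problem of the compact operator
$$
\mathcal K=m_S(x)\,\widehat{m_F}(-i\nabla)^2\,m_S(x),\qquad \lambda_1\ge\lambda_2\ge\dots\ge0 .
$$
The top eigenvalues are often too close to be separated numerically. The *varying masks algorithm* of [7] therefore computes the leading eigenvector for shrunken masks and follows it as the masks grow. It relies on the eigenvalues staying distinct along the way [7, Assumption 1], and its output is judged in part by its symmetry.

Symmetry can force higher eigenvalues to be multiple, as it does for two discs. No such obstruction is visible for the first eigenvalue, from which the algorithm starts. This leads to the question studied here: *if the masks are convex, is the leading eigenfunction unique, and does it share their symmetries?*

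For a Schrödinger operator, both properties follow from the positivity of the ground state. The kernel of $\mathcal K$ changes sign in general, and the answers known to us need additional structure. Intervals [15], balls [16] and Gaussians [3] are treated through a commuting differential operator. Trench's results on Toeplitz matrices with a monotone symbol [17] correspond to the case where one mask is an interval. Perron–Frobenius theory applies when one squared mask has a positive Fourier transform; Bugiera, Lenzmann and Sok [4] use a condition of this type for higher order Hamiltonians. Recent work on the concentration operator, such as [1, 9, 11], deals with the size and distribution of the eigenvalues rather than with their multiplicity.

Our results are the following.

- In any dimension, if both masks are symmetric about a hyperplane and nonincreasing along its normals as one moves away from it, then every leading eigenfunction is symmetric about it (Theorem 1).
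- In dimension one, $\lambda_1$ is simple for all log-concave masks (Theorem 2). So is the ground state energy of $H(-i\partial_x)+V(x)$ for all convex, confining $H$ and $V$ of polynomial growth (Corollary 1).
- For $d\ge3$, the leading eigenfunction of a cube and a centrally symmetric convex body can be odd (Theorem 3). The first two eigenvalues then cross when the masks are shrunk (Corollary 2).
- For even concave masks in dimension two, and for centrally symmetric convex bodies in dimension $d\geq3$, the top of the spectrum is arbitrary up to an increasing affine map, including multiplicities and parities (Theorem 4).

Thus log-concavity guarantees uniqueness exactly when $d=1$. We do not settle the case of two binary convex masks in the plane.

The positive results come from viewing an odd function of one variable as a radial function of three. Dyda, Kuznetsov and Kwaśnicki [6] use this relation, together with monotonicity in the dimension, for the fractional Laplacian in a ball. We combine it with a doubling and rotation of the variables, a device familiar from Lieb's work [12]. The examples come from a zero of the leading eigenfunction, which destroys the concavity that Brascamp and Lieb [2] proved for the Laplacian. Exact multiplicities are then obtained by the stability method of Colin de Verdière [5]. The cancellation of tunnelling between wells that we use has a precedent, in a magnetic setting, in [8].

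### 1.1. Notations

We write $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $D=-i\nabla$. Norms and inner products without subscript are those of $L^2$, or operator norms. Masks are nonnegative, bounded, square integrable and nonzero. We describe them by their squares $a=m_S^2$ and $b=\widehat{m_F}^2$, which we also call masks, and we set
$$
\mathcal A=\sqrt b(D)\sqrt a,\qquad \mathcal K=\mathcal A^*\mathcal A,\qquad \mathcal L=\mathcal A\mathcal A^*=\sqrt b(D)\,a\,\sqrt b(D).
$$
The operator $\mathcal A$ is Hilbert–Schmidt and nonzero. Hence $\mathcal K$ and $\mathcal L$ have the same nonzero eigenvalues, and $\mathcal A$ maps the eigenspaces of the first onto those of the second. An eigenfunction is *leading* if its eigenvalue is $\lambda_1$. If $a$ and $b$ are even, these operators commute with complex conjugation and with the parity $f\mapsto f(-\,\cdot)$.

A mask is *concave* if it is concave on a convex body and zero outside. Concave masks, in particular indicators of convex bodies, are log-concave.

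We use the following form of the Riesz–Kolmogorov criterion: a bounded sequence $(f_n)$ in $L^2$ has a convergent subsequence if
$$
\lim_{\Lambda\to\infty}\limsup_{n}\Big(\int_{|x|>\Lambda}|f_n|^2+\int_{|\xi|>\Lambda}|\widehat f_n|^2\Big)=0. \tag{1}
$$

## 2. Symmetry and simplicity of the leading mode

### 2.1. Reflections

Write $x=(u,v)$ and $\xi=(p,q)$ in $\mathbb R^{d-1}\times\mathbb R$. For $f$ odd in $v$, define
$$
(\mathcal Jf)(u,\mathbf v)=\frac{f(u,|\mathbf v|)}{\sqrt{2\pi}\,|\mathbf v|},\qquad \mathbf v=(v_1,v')\in\mathbb R\times\mathbb R^2 .
$$
This map is an isometry. The Fourier transform of a radial function $\varphi(r)/r$ on $\mathbb R^3$ is a constant times $|\mathbf q|^{-1}\int_0^\infty\varphi(r)\sin(r|\mathbf q|)\,dr$. Therefore, if $m(u,v)$ and $n(p,q)$ are even in their last variable,
$$
\mathcal J\,m=m_*\,\mathcal J,\qquad \mathcal J\,n(D)=n_*(D)\,\mathcal J, \tag{2}
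$$
where $m_*(u,\mathbf v)=m(u,|\mathbf v|)$ and $n_*(p,\mathbf q)=n(p,|\mathbf q|)$.

**Lemma 1.** *Let $\Phi\in L^2(\mathbb R^3)$ be radial and compactly supported. If almost all the slices $\Phi(\cdot,v')$ belong to a fixed finite-dimensional space, then $\Phi=0$.*

*Proof.* Otherwise, let $R>0$ be the radius of the essential support of $\Phi$. For almost every $v'$ with $|v'|<R$, the essential support of $\Phi(\cdot,v')$ has right endpoint $\sqrt{R^2-|v'|^2}$. Functions whose supports have distinct right endpoints are linearly independent, so the slices span a space of infinite dimension. ∎

**Theorem 1.** *Assume that $a(u,v)$ is even in $v$ and nonincreasing in $|v|$, and that $b(p,q)$ is even in $q$ and nonincreasing in $|q|$. Then every leading eigenfunction is even in $v$.*

*Proof.* The leading eigenspace $E$ of $\mathcal K$ has finite dimension and is invariant under $v\mapsto-v$. Suppose that it contains a function $f$ of norm one that is odd in $v$.

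Put $a_1(u,\mathbf v)=a(u,v_1)$ and $b_1(p,\mathbf q)=b(p,q_1)$. By monotonicity, $a_*\le a_1$ and $b_*\le b_1$. Write $\sqrt{a_*}=\vartheta\sqrt{a_1}$, with $0\le\vartheta\le1$ and $\vartheta=0$ where $a_1=0$. The operator $\sqrt{b_1}(D)\sqrt{a_1}$ equals $\mathcal A\otimes\mathrm{Id}$, where the identity acts in the variable $v'$. By (2),
$$
\lambda_1=\|\sqrt{b_*}(D)\sqrt{a_*}\,\mathcal Jf\|^2
\le\|(\mathcal A\otimes\mathrm{Id})\,\vartheta\mathcal Jf\|^2
\le\lambda_1\|\vartheta\mathcal Jf\|^2\le\lambda_1 .
$$
All these inequalities are equalities. The last one gives $\vartheta=1$ almost everywhere on $\{\mathcal Jf\ne0\}$. The middle one then gives $\mathcal Jf\in E\otimes L^2(\mathbb R^2)$, that is,
$$
\mathcal Jf=\sum_{j=1}^{\dim E}\psi_j(u,v_1)\,g_j(v').
$$

By Fubini's theorem we can fix $u$ such that $f(u,\cdot)\neq0$, $a(u,\cdot)$ is integrable, and these two conclusions hold for almost every $\mathbf v$. For almost every $r>0$ with $f(u,r)\ne0$, the condition $\vartheta=1$ says that $a(u,s)=a(u,r)>0$ for almost all $s\in(0,r)$. Hence $a(u,0^+)>0$ and $2r\,a(u,0^+)\le\int a(u,s)\,ds$. The function $\mathcal Jf(u,\cdot)$ is thus compactly supported, which contradicts Lemma 1. ∎

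**Remark 1.** A log-concave mask that is symmetric about a hyperplane satisfies the monotonicity assumption. So if two log-concave masks are invariant under a group generated by orthogonal reflections, all their leading eigenfunctions are invariant under this group. This covers, for instance, a regular polygon and a disc centred at the origin.

### 2.2. Special case of dimension one

The next result requires no symmetry of the masks.

**Theorem 2.** *If $a$ and $b$ are log-concave masks on $\mathbb R$, then $\lambda_1>\lambda_2$.*

*Proof.* The operator $\mathcal K\otimes\mathcal K$ is the concentration operator on $\mathbb R^2$ with masks $a(x_1)a(x_2)$ and $b(\xi_1)b(\xi_2)$. Its largest eigenvalue is $\lambda_1^2$. Take the orthonormal coordinates
$$
u=\frac{x_1+x_2}{\sqrt2},\qquad v=\frac{x_1-x_2}{\sqrt2},
$$
and the corresponding dual coordinates $(p,q)$. The function $a(\frac{u+v}{\sqrt2})\,a(\frac{u-v}{\sqrt2})$ is even and log-concave in $v$, hence nonincreasing in $|v|$. The same holds for the Fourier mask, so Theorem 1 applies.

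If $\lambda_1=\lambda_2$, with orthonormal eigenfunctions $\psi_1$ and $\psi_2$, then $\psi_1(x_1)\psi_2(x_2)-\psi_2(x_1)\psi_1(x_2)$ is a leading eigenfunction of $\mathcal K\otimes\mathcal K$. It is odd in $v$, a contradiction. ∎

For the masks $e^{-\varepsilon V/2}$ and $e^{-\varepsilon H/2}$, the operator $\mathcal K$ is interpreted in [7] as a splitting scheme for $H(D)+V$. The same argument applies to this Hamiltonian.

**Corollary 1.** *Let $H,V:\mathbb R\to\mathbb R$ be convex, of polynomial growth, and tend to $+\infty$ at $\pm\infty$. Then the lowest eigenvalue $\omega$ of $T=H(D)+V(x)$, defined by its quadratic form, is simple.*

*Proof.* By (1), $T$ has compact resolvent. In the coordinates above, put $W(u,v)=V(x_1)+V(x_2)$ and $G(p,q)=H(\xi_1)+H(\xi_2)$. Both are even and convex in their last variable. The operator $G(D)+W$ has lowest eigenvalue $2\omega$, of finite multiplicity.

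If $\omega$ is multiple, this operator has a normalized ground state $f$ that is odd in $v$. With the notation of the proof of Theorem 1,
$$
2\omega=\big((G_*(D)+W_*)\mathcal Jf,\mathcal Jf\big)\ge\big((G_1(D)+W_1)\mathcal Jf,\mathcal Jf\big)\ge2\omega .
$$
Equality on the right forces almost every slice of $\mathcal Jf$ at fixed $v'$ to be in the ground space. Equality on the left forces $W(u,|\mathbf v|)=W(u,0)$ almost everywhere on $\{\mathcal Jf\neq0\}$, which bounds $|\mathbf v|$ for each $u$. Lemma 1 again gives a contradiction. ∎

## 3. Examples with convex masks

We first show that a pair of concave planar masks can simulate a one-dimensional Hamiltonian whose potential is not convex. We then turn these masks into convex bodies. Throughout, $PW$ is the space of functions in $L^2(\mathbb R)$ with spectrum in $[-1,1]$, and $P$ is the orthogonal projection onto it.

### 3.1. A strictly concave family with constant concentration

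**Lemma 2.** *There are a symmetric compact interval $I$, a number $s_0>0$ and a smooth function $\rho>0$ on $I\times[-s_0,s_0]$ with the following properties.*

*a) The Hessian of $\rho$ is negative definite, and $\rho(-x,-s)=\rho(x,s)$.*

*b) For $|s|\le s_0$, the largest eigenvalue of $B_s=P\,\mathbf 1_I\rho(\cdot,s)P$ on $PW$ is simple and equal to $1$. For $s=0$ its eigenfunction is even.*

*Proof.* **Step 1: a leading eigenfunction with a zero.** Let $I=[-\ell/2,\ell/2]$ and $r_\ell=(1-x^2/\ell^2)\mathbf 1_I$. By Theorems 1 and 2, the largest eigenvalue of $Pr_\ell P$ is simple, with a real, even, normalized eigenfunction $\phi_\ell$. This function minimizes $\int W_\ell|\phi|^2$ on the unit sphere of $PW$, where $W_\ell=\ell^2(1-r_\ell)$. We have
$$
\min(x^2,\ell^2/4)\le W_\ell\le4x^2,\qquad W_\ell\to x^2\ \text{ pointwise as }\ell\to\infty .
$$

On the Fourier side, minimizing $\int x^2|\phi|^2$ on the same sphere is the Dirichlet problem on $[-1,1]$. Its real solution $\phi_\infty$, unique up to sign, is proportional to $\cos x/(\pi^2/4-x^2)$.

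Testing with $\phi_\infty$ gives $\limsup\int W_\ell\phi_\ell^2\le\int x^2\phi_\infty^2$. By (1) and Fatou's lemma, $\phi_\ell\to\phi_\infty$ in $L^2$ for a suitable choice of signs. The convergence is uniform, since all these functions are in $PW$. Now $\phi_\infty(\pi)\phi_\infty(2\pi)<0$. We can therefore fix $\ell>8\pi$ such that $\phi:=\phi_\ell$ vanishes at a point $x_0\in(\pi,2\pi)$.

**Step 2: a perturbation that jumps at the zero.** For small $\kappa>0$, take a smooth odd function $g$ with
$$
g=0\text{ on }[0,x_0-\kappa],\qquad g=1\text{ on }[x_0+\kappa,\infty),\qquad |g|\le1,\qquad |g'|\le1/\kappa .
$$
Set
$$
G=\tfrac12\ell^2g'^2+\kappa,\qquad \rho_0(x,s)=1-\frac{x^2}{\ell^2}+s\,g(x)-\frac{s^2}2G(x).
$$
At $s=0$, the Hessian of $\rho_0$ has negative diagonal entries and determinant $2\kappa/\ell^2$, so it is negative definite.

The largest eigenvalue $\nu(s)$ of $P\mathbf 1_I\rho_0(\cdot,s)P$ is simple and analytic for small $s$. It is even, because parity exchanges $s$ and $-s$. The function $\zeta=P(\mathbf 1_Ig\phi)$ is odd, hence orthogonal to $\phi$. Second order perturbation theory [10] gives
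$$
\nu''(0)=2\big((\nu(0)-Pr_\ell P)^{-1}\zeta,\zeta\big)-\int_IG\phi^2\ \ge\ 2\|\zeta\|^2-\int_IG\phi^2 ,
$$
where we used $Pr_\ell P\ge0$ and $\nu(0)\le1$.

Since $\phi(\pm x_0)=0$, we have $\int_IG\phi^2=O(\kappa)$. On the other hand, $\zeta$ tends to $P(\operatorname{sgn}(x)\mathbf 1_{\{x_0<|x|<\ell/2\}}\phi)$ as $\kappa\to0$. This limit is not zero, because the Fourier transform of a nonzero compactly supported function cannot vanish on an interval. We fix $\kappa$ so small that $\nu''(0)>0$.

**Step 3: normalization.** Put $\rho=\rho_0/\nu(s)$, so that b) holds. At $s=0$, the Hessian of $\rho$ is that of $\rho_0/\nu(0)$, with the positive quantity $\rho_0\nu''(0)/\nu(0)^2$ subtracted from its $ss$ entry. It is therefore negative definite, and a) follows by continuity for $s_0$ small. ∎

Let $P_s^\perp$ be the projection of $PW$ onto the orthogonal complement of the leading eigenfunction of $B_s$. By analytic perturbation theory, there are $\Delta>0$ and $\dot\phi\in PW$ such that, for $|s|\le s_0$,
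$$
\Delta P_s^\perp\le\mathrm{Id}-B_s\le P_s^\perp,\qquad \|P_s^\perp(\phi+s\dot\phi)\|=O(s^2). \tag{3}
$$

### 3.2. Reduction to a one-dimensional Hamiltonian

Let $\Gamma$ be $\mathbb R$ or $[-1,1]$, and let $\mathcal H_\Gamma$ be the space of functions in $L^2(\mathbb R)$ with spectrum in $\Gamma$. We consider operators $T_M=H_M(D)+V_M(t)$, defined by their quadratic forms $q_M$ on $\mathcal H_\Gamma$. The parameter $M$ ranges over a compact metric space, possibly a single point. With a constant $C$ independent of $M$, we require:

1. $V_M$ is even and $C^2$, with $V_M\ge t^2/C$ and $V_M(0)+|V_M''|\le C$.
2. Either $\Gamma=[-1,1]$ and $H_M=0$, or $\Gamma=\mathbb R$ and $H_M$ is even and convex, with $\tau^2\le H_M(\tau)\le C(1+\tau^2)$.
3. $\|H_M-H_{M'}\|_\infty+\|V_M-V_{M'}\|_\infty\to0$ as $M'\to M$.

The potential need not be convex. Each $T_M$ has compact resolvent, and the functions whose Fourier transform is smooth with compact support in the interior of $\Gamma$ form a core for $q_M$.

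For small $\theta,\epsilon>0$, define two even masks on $\mathbb R^2$ by
$$
\begin{aligned}
a(x,t)&=\rho(x,\epsilon t)\,\big(1-\theta\epsilon^2V_M(t)\big)&&\text{for }x\in I,\ |\epsilon t|\le s_0,\\
b(\xi,\tau)&=\big(1-\theta\epsilon^2H_M(\tau)\big)_+&&\text{for }|\xi|\le1,\ \tau\in\Gamma,
\end{aligned}\tag{4}
$$
and zero elsewhere. The mask $b$ is concave. The function $s\mapsto\theta\epsilon^2V_M(s/\epsilon)$ is $O(\theta)$ in $C^2([-s_0,s_0])$, uniformly in $M$ and in $\epsilon\le1$. By Lemma 2 a), we can fix $\theta$ such that this function is at most $1/2$ and *$a$ is concave for all $M$ and all $\epsilon\le1$*.

The corresponding operator $\mathcal L_{\epsilon,M}$ is norm continuous in $M$, and it vanishes on the orthogonal complement of $\mathcal H=PW\otimes\mathcal H_\Gamma$. On $\mathcal H$ we set
$$
Q_{\epsilon,M}=(\theta\epsilon^2)^{-1}(\mathrm{Id}-\mathcal L_{\epsilon,M}).
$$
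We identify $\mathcal H_\Gamma$ with $\phi\otimes\mathcal H_\Gamma\subset\mathcal H$. This respects parity, since $\phi$ is even. We write $E_j$ for the $j$-th lowest eigenvalue.

**Proposition 1.** *As $\epsilon\to0$, $E_j(Q_{\epsilon,M})\to E_j(T_M)$ for every $j$. Assume moreover that $E_n(T_M)<E_{n+1}(T_M)$ for all $M$, and let $\Pi_{\epsilon,M}$ and $\Pi_M$ be the spectral projections for the $n$ lowest eigenvalues. Then, in norm,*
$$
\Pi_{\epsilon,M}\to\Pi_M,\qquad Q_{\epsilon,M}\Pi_{\epsilon,M}\to T_M\Pi_M .
$$
*All these limits are uniform in $M$.*

*Proof.* The limits are continuous in $M$, so it suffices to argue along sequences $\epsilon\to0$, $M_\epsilon\to M$. We drop the parameter from the notation.

View $F\in\mathcal H$ as a $PW$-valued function of $t$. Put $\widetilde F=\sqrt b(D)F$ and $H_\epsilon=\min(H,(\theta\epsilon^2)^{-1})$. Then
$$
(Q_\epsilon F,F)=(H_\epsilon(D_t)F,F)+\frac{\mathcal E(\widetilde F)}{\theta\epsilon^2},\qquad
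\mathcal E(F)=\int\big(N(t)F(t),F(t)\big)\,dt, \tag{5}
$$
where $N(t)=\mathrm{Id}-Pa(\cdot,t)P$ lies between $0$ and $\mathrm{Id}$. We have $N(t)=\mathrm{Id}$ for $|\epsilon t|>s_0$. For $|\epsilon t|\le s_0$, (3) gives
$$
\theta\epsilon^2V(t)+\tfrac\Delta2P^\perp_{\epsilon t}\ \le\ N(t)\ \le\ \theta\epsilon^2V(t)+P^\perp_{\epsilon t}. \tag{6}
$$

**Upper bound.** Let $f$ belong to the core, and put $F_\epsilon(t)=f(t)(\phi+\epsilon t\dot\phi)$. Multiplication by $t$ does not enlarge the spectrum. Hence $F_\epsilon\in\mathcal H$, and its spectrum in $\tau$ lies in a fixed compact set. It follows that
$$
\|F_\epsilon-\widetilde F_\epsilon\|=O(\epsilon^2),\qquad (H_\epsilon(D_t)F_\epsilon,F_\epsilon)\to(H(D)f,f).
$$
Since $f$ is a Schwartz function, (3) and (6) give
$$
\mathcal E(F_\epsilon)\le\theta\epsilon^2\int V|f|^2+o(\epsilon^2).
$$
The same bound holds for $\widetilde F_\epsilon$, because $\sqrt{\mathcal E}$ is a seminorm dominated by the norm. Thus $\limsup(Q_\epsilon F_\epsilon,F_\epsilon)\le q(f)$, uniformly on the unit sphere of any finite-dimensional subspace of the core. The min-max principle yields
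$$
\limsup E_j(Q_\epsilon)\le E_j(T). \tag{7}
$$

**Compactness and lower bound.** Let $\|F_\epsilon\|=1$, with $(Q_\epsilon F_\epsilon,F_\epsilon)$ bounded. Since $(1-\sqrt b)^2\le1-b$, (5) gives $\|F_\epsilon-\widetilde F_\epsilon\|=O(\epsilon)$. For fixed $\Lambda$ and small $\epsilon$, (5) and (6) give
$$
\int_{|t|>\Lambda}\|\widetilde F_\epsilon(t)\|^2dt=O(\Lambda^{-2}+\epsilon^2),\qquad
\int_{|t|\le\Lambda}\|P^\perp_{\epsilon t}\widetilde F_\epsilon(t)\|^2dt=O(\epsilon^2).
$$
As $P_s^\perp$ is continuous in $s$, we get $F_\epsilon-\phi\otimes f_\epsilon\to0$, where $f_\epsilon(t)=(F_\epsilon(t),\phi)$.

The tails of $\widehat f_\epsilon$ are controlled by the first term of (5) if $\Gamma=\mathbb R$, and they vanish otherwise. By (1), $F_\epsilon\to\phi\otimes f$ along a subsequence. Restrict the nonnegative integrals in (5) to $|t|\le\Lambda$ and $|\tau|\le\Lambda$, pass to the limit, and let $\Lambda\to\infty$. Along this subsequence we obtain
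$$
q(f)\le\liminf(Q_\epsilon F_\epsilon,F_\epsilon). \tag{8}
$$

**Conclusion.** By (7), the compactness statement applies to any fixed number of orthonormal low eigenfunctions of $Q_\epsilon$. Along a subsequence they converge to orthonormal functions $\phi\otimes f_j$, and their eigenvalues converge to numbers $E_j^*\le E_j(T)$. By (8),
$$
q\Big(\sum c_jf_j\Big)\le\sum E_j^*|c_j|^2 .
$$
The min-max principle gives $E_j^*=E_j(T)$. By induction on $j$, each $f_j$ is an eigenfunction for $E_j(T)$. When $E_n(T)<E_{n+1}(T)$, the span of $f_1,\dots,f_n$ does not depend on the subsequence, and the remaining assertions follow. ∎

### 3.3. From concave masks to convex bodies

Given even concave masks $a,b$ on $\mathbb R^2$ and $\delta>0$, define two centrally symmetric convex bodies in $\mathbb R^3$:
$$
\Omega_S=\{(x,y):x\in\operatorname{supp}a,\ |y|\le\delta a(x)\},\qquad
\Omega_F=\{(\xi,\eta):\xi\in\operatorname{supp}b,\ |\eta|\le b(\xi)\}.
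$$
Let $\mathcal L^\delta$ be the operator $\mathcal L$ for their indicators. Let $P_0$ be the projection of $L^2(-1,1)$ onto the constants.

**Lemma 3.** *Up to its kernel, $\frac{\pi}{2\delta}\mathcal L^\delta$ is unitarily equivalent to an operator on $L^2(\mathbb R^2)\otimes L^2(-1,1)$ of the form*
$$
\mathcal L(a,b)\otimes P_0+O(\delta^2).
$$
*The equivalence respects parity and the real structure. For the family (4) with $\epsilon$ fixed, the operator obtained is norm continuous in $M$, and the error is uniform in $M$.*

*Proof.* On the Fourier side, $\mathcal L^\delta$ acts on $L^2(\Omega_F)$ with kernel $(2\pi)^{-3}\widehat{\mathbf 1_{\Omega_S}}(\xi-\xi',\eta-\eta')$. The unitary change of variable $\eta=b(\xi)\sigma$, with $\sigma\in(-1,1)$, turns this kernel into
$$
(2\pi)^{-3}\sqrt{b(\xi)}\;\widehat{\mathbf 1_{\Omega_S}}\big(\xi-\xi',\,b(\xi)\sigma-b(\xi')\sigma'\big)\sqrt{b(\xi')},
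$$
which we extend by zero where $b$ vanishes. As $b$ is even, the change of variable commutes with $F\mapsto F(-\,\cdot)$ and with $F\mapsto\overline{F(-\,\cdot)}$. These are parity and conjugation on the Fourier side.

For bounded $\eta$,
$$
\widehat{\mathbf 1_{\Omega_S}}(\xi,\eta)=\int e^{-i\xi\cdot x}\,\frac{2\sin(\delta a(x)\eta)}{\eta}\,dx=2\delta\,\widehat a(\xi)+O(\delta^3).
$$
The kernel of $\mathcal L(a,b)$ is $(2\pi)^{-2}\sqrt{b(\xi)}\,\widehat a(\xi-\xi')\sqrt{b(\xi')}$, and that of $P_0$ is $1/2$. This proves the expansion in Hilbert–Schmidt norm. Continuity and uniformity in $M$ can be read on the same formulas. ∎

**Remark 2.** To pass from dimension $3$ to $d>3$, multiply $\Omega_F$ by $[-1,1]^{d-3}$ and $\Omega_S$ by $[-\delta',\delta']^{d-3}$. The operator is then tensored with $d-3$ copies of an interval operator. The leading eigenfunction of this factor is even, and its ratio $\lambda_2/\lambda_1$ tends to zero with $\delta'$. For small $\delta'$, any given finite number of top positive eigenvalues are therefore multiplied by a common constant, and their parities are unchanged.

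### 3.4. An odd leading mode

**Theorem 3.** *Let $d\ge3$ and $\Omega_F=[-1,1]^d$. There is a centrally symmetric convex body $\Omega_S\subset\mathbb R^d$ such that, for the masks $\mathbf 1_{\Omega_S}$ and $\mathbf 1_{\Omega_F}$, the eigenvalue $\lambda_1$ is simple and its eigenfunction is odd.*

*Proof.* The reproducing kernel of $PW$ is $k_t(y)=\frac{\sin(y-t)}{\pi(y-t)}$. Let $t_0=3\pi/4$. The form $|f(t_0)|^2+|f(-t_0)|^2$ on $PW$ has rank two. Its eigenvectors $k_{t_0}\pm k_{-t_0}$ have the eigenvalues
$$
\frac1\pi\Big(1\pm\frac{\sin2t_0}{2t_0}\Big)=\frac1\pi\Big(1\mp\frac2{3\pi}\Big),
$$
so the larger eigenvalue belongs to the odd vector.

Since $t\mapsto k_t$ is norm continuous, we can replace the two point masses by a smooth, even, compactly supported $W\ge0$. The top eigenvalues of $PWP$ then satisfy $\gamma_1>\gamma_2$, and the eigenfunction for $\gamma_1$ is odd.

Take $\Gamma=[-1,1]$, $H=0$ and $V=\max W-W+\kappa t^2$. We have $E_2(T)\ge\max W-\gamma_2$. By density, the lowest eigenvalue of $T$ on odd functions tends to $\max W-\gamma_1$ as $\kappa\to0$. For small $\kappa$, the ground state of $T$ is thus simple and odd.

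A simple eigenfunction has a definite parity, and this parity persists under norm convergence of the eigenprojection. Proposition 1 therefore gives a simple odd leading mode for the masks (4), in which $b=\mathbf 1_{[-1,1]^2}$. Lemma 3 gives the result for $d=3$, and Remark 2 gives it for $d>3$. ∎

### 3.5. Prescribing the top of the spectrum

**Theorem 4.** *Let $0=e_1\le\dots\le e_n$ and $\sigma_1,\dots,\sigma_n\in\{-1,1\}$. There exist a pair of even concave masks on $\mathbb R^2$ and, for every $d\ge3$, a pair of indicators of centrally symmetric convex bodies in $\mathbb R^d$, each with the following property. For some $\beta>0$,*
$$
\lambda_j=\lambda_1-\beta e_j\quad(1\le j\le n),\qquad \lambda_{n+1}<\lambda_n,
$$
*and there are corresponding orthonormal eigenfunctions with $\psi_j(-x)=\sigma_j\psi_j(x)$. In particular, $\lambda_1$ can have any multiplicity.*

*Proof.* All operators below are real, and we work with real vectors. Let
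$$
\mathcal W=\{\pm5^j:1\le j\le n\},
$$
and let $\Sigma$ be the involution of $\mathbb R^{\mathcal W}$ induced by $w\mapsto-w$. Both eigenspaces of $\Sigma$ have dimension $n$.

In the space of symmetric matrices commuting with $\Sigma$, choose $M_0$ with the eigenvalues $e_j$, of parities $\sigma_j$, and with $n$ further eigenvalues equal to $e_n+1$. Let $\mathbb B$ be the closed ball of radius one around $M_0$ in this space.

**Step 1: a stable property.** Consider a family $(Q_M)_{M\in\mathbb B}$ of self-adjoint operators commuting with parity. Assume that the $2n$ lowest eigenvalues are separated from the rest of the spectrum, and that their spectral projection $\Pi_M$, as well as $Q_M\Pi_M$, is continuous in $M$. We call the family *tunable* if there are $\alpha\in\mathbb R$, $\beta>0$ and a continuous family of isometries $U_M$ from $\mathbb R^{\mathcal W}$ onto the range of $\Pi_M$, intertwining $\Sigma$ and parity, such that
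$$
\max_{M\in\mathbb B}\big\|\beta^{-1}(U_M^*Q_MU_M-\alpha)-M\big\|<1. \tag{9}
$$
In that case, the map
$$
M\mapsto M_0+M-\beta^{-1}(U_M^*Q_MU_M-\alpha)
$$
sends $\mathbb B$ continuously into itself. By Brouwer's theorem, there is an $M$ with
$$
U_M^*Q_MU_M=\alpha+\beta M_0 . \tag{10}
$$

Tunability is preserved by increasing affine changes of $Q_M$. It also passes to any family $Q_M'$ as above for which $\Pi_M'$ and $Q_M'\Pi_M'$ are uniformly close enough to $\Pi_M$ and $Q_M\Pi_M$. Indeed, the isometries
$$
U_M'=\Pi_M'U_M\,(U_M^*\Pi_M'U_M)^{-1/2} \tag{11}
$$
are then close to $U_M$, and the inequality (9) is strict.

**Step 2: a Hamiltonian with $2n$ wells.** Fix a smooth even function $V^0$ that is positive outside $\mathcal W$, equals $(t-w)^2$ for $|t-w|\le1$ and $w\in\mathcal W$, and equals $t^2$ for large $|t|$. For large $R$, put
$$
T^0=D^2+R^2V^0(t/R).
$$
Take a smooth even cutoff $0\le\chi\le1$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$, with $\sqrt{1-\chi^2}$ smooth. Let $\varphi$ be the normalization of $\chi(t/R)e^{-t^2/2}$, and set $\varphi_w=\varphi(\cdot-Rw)$.

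The $\varphi_w$ have disjoint supports, and they define an isometry $U^0:\mathbb R^{\mathcal W}\to L^2(\mathbb R)$. It satisfies $\|(T^0-1)U^0\|=O(e^{-cR^2})$ for some $c>0$.

We use the IMS localization formula [14],
$$
T^0=\sum\chi_iT^0\chi_i-\sum\chi_i'^2\qquad\text{when }\sum\chi_i^2=1,
$$
with the functions $\chi(t/R-w)$ and one complementary cutoff. Each well contributes at least $3\chi_i^2$, up to an operator of rank one. The complementary piece contributes at least a constant times $R^2\chi_i^2$. Hence $E_{2n+1}(T^0)\ge3-O(R^{-2})$, and the $2n$ lowest eigenvalues tend to $1$.

**Step 3: prescribing the interaction between the wells.** By uniqueness of the expansion in base $5$ with digits $-2,\dots,2$, a nonzero difference $w-w'$ of elements of $\mathcal W$ determines $(w,w')$ up to the exchange $(w,w')\mapsto(-w',-w)$. For $M\in\mathbb B$ we have $M_{ww'}=M_{-w',-w}$. Therefore
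$$
M_{ww'}=c_M(w-w')\qquad(w\ne w')
$$
for a well-defined even function $c_M$ on the set of nonzero differences, linear in $M$. Set
$$
Y_M(\tau)=\sum_kc_M(k)\cos(Rk\tau),\qquad Z_M(t)=\sum_{w}M_{ww}\,\chi\Big(\frac{t/R-w}2\Big),
$$
where $k$ runs over this set. The operator $Y_M(D)$ is the sum of the translations by $Rk$ with coefficients $c_M(k)$. By inspection of the supports,
$$
U^{0*}\big(Y_M(D)+Z_M\big)U^0=M .
$$

Define
$$
T_M=T^0+R^{-3}\big(Y_M(D)+Z_M\big).
$$
Its kinetic symbol $\tau^2+R^{-3}Y_M(\tau)$ has second derivative $2+O(R^{-1})$, so it is convex for large $R$.

Let $\Pi_M$ be the spectral projection for the $2n$ lowest eigenvalues of $T_M$. We have $\|(T_M-1)U^0\|=O(R^{-3})$, and $T_M-1\ge1$ on the range of $\mathrm{Id}-\Pi_M$. Thus $\|(\mathrm{Id}-\Pi_M)U^0\|=O(R^{-3})$, and consequently
$$
U^{0*}\Pi_MU^0=\mathrm{Id}+O(R^{-6}),\qquad U^{0*}(T_M-1)\Pi_MU^0=R^{-3}M+O(R^{-6}),
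$$
uniformly on $\mathbb B$. With $U_M$ obtained from $U^0$ and $\Pi_M$ as in (11), this gives
$$
U_M^*T_MU_M=1+R^{-3}M+O(R^{-6}).
$$
We fix $R$ large, so that $(T_M)$ is tunable. After adding $1$ to the kinetic symbol and to the potential, it satisfies the requirements of Section 3.2 with $\Gamma=\mathbb R$.

**Step 4: transfer to masks.** By Proposition 1 and Step 1, $(Q_{\epsilon,M})$ is tunable for a small fixed $\epsilon$. Hence so is $(-\mathcal L_{\epsilon,M})$, whose $2n$ lowest eigenvalues are close to $-1$. Applying (10) to this family proves the theorem for concave masks in the plane.

The family $(-\mathcal L_{\epsilon,M}\otimes P_0)$ is tunable as well. By Lemma 3 and Step 1, the same is true for small $\delta$ of the operators representing $-\frac{\pi}{2\delta}\mathcal L^\delta$. Applying (10) once more proves the theorem for convex bodies in $\mathbb R^3$. Remark 2 covers $d>3$. ∎

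## 4. Consequences for the varying masks algorithm

For intervals and discs, the experiments of [7] dilate both masks by the same factor $\mu\in(0,1]$, the target problem being $\mu=1$. We consider the continuous operators along such paths.

**Corollary 2.**

*a) In dimension one, $\lambda_1>\lambda_2$ along every path of log-concave masks.*

*b) Let $d\ge3$, and let $\Omega_S,\Omega_F$ be as in Theorem 3. For the masks $\mathbf 1_{\mu\Omega_S}$ and $\mathbf 1_{\mu\Omega_F}$, there is $\mu_*\in(0,1)$ at which $\lambda_1=\lambda_2$. For all $\mu<\mu_*$, the leading eigenfunctions are orthogonal to the leading eigenfunction of the target problem.*

*Proof.* Part a) is Theorem 2. For b), let $\lambda^+(\mu)$ and $\lambda^-(\mu)$ be the largest eigenvalues on even and on odd functions. They are continuous in $\mu$.

For small $\mu$, the kernel
$$
(2\pi)^{-d}\int_{\mu\Omega_F}\cos\big(\xi\cdot(x-y)\big)\,d\xi
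$$
is positive on $\mu\Omega_S\times\mu\Omega_S$. By the Perron–Frobenius theorem [13, Theorem XIII.43], the leading eigenfunction is then unique and positive, hence even. So $\lambda^+>\lambda^-$ for small $\mu$, whereas $\lambda^+(1)<\lambda^-(1)$ by Theorem 3.

Let $\mu_*$ be the first value at which $\lambda^+=\lambda^-$. For $\mu<\mu_*$ the leading eigenfunctions are even, while the target eigenfunction is odd. ∎

**Remark 3.** Assumption 1 of [7] can therefore fail for the very first eigenvalue, with convex masks and equal dilations. A leading eigenfunction recorded before the crossing has the wrong parity, however good its concentration ratio may be. By Theorem 1, no crossing of this kind can involve the parity under a common reflection of two convex masks.

## 5. Perspectives and open questions

We have shown that log-concavity makes the leading eigenvalue simple on the line, and in no higher dimension. In higher dimension, reflection symmetries of log-concave masks are still inherited by the leading mode, but central symmetry need not be.

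Three questions are left open. The first is whether $\lambda_1$ is simple for two convex bodies in the plane. Our construction needs a third variable to turn concave masks into binary ones. The second is whether all positive eigenvalues are simple for log-concave masks on the line, as they are for intervals and Gaussians. The third is whether $\lambda_1$ can be multiple when one mask is a ball and the other is a convex body.

Finally, our examples arise from successive limits, and we have not estimated their spectral gaps. Nor have we analysed the discretization or the stopping rule of the algorithm. An explicit polytope with an odd leading mode would be a useful test case for both.
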